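# Surviving Event Sequences in Stochastic Learning Models with Distance Diminishing Operators

Claude

*Autonomous unpublished manuscript*

The convergence theorems for distance diminishing models assign an asymptotic probability to every finite sequence of events. This paper asks which sequences receive positive probability. If the operators are analytic and nonsingular and the event probabilities are analytic, the surviving sequences are generated by a finite automaton. With linear operators, the languages that occur are exactly those of irreducible reversible automata. If, in addition, the effect of each trial is below an explicit threshold, learning can eliminate events, but it cannot eliminate any sequence of the remaining events. For Bush–Mosteller operators with a common learning rate, this holds at all but finitely many rates.

## 1. INTRODUCTION

Consider a subject whose state on each trial of a learning experiment is a point of a compact set $S\subset R^m$. The distance $d$ is given by a norm, and $\Delta$ is the diameter of $S$. On each trial one event from a finite set $E$ occurs. In state $s$ the event $e$ has probability $\varphi_e(s)$, and it moves the subject to the state $f_e(s)$.

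A finite sequence $w=e_1\cdots e_\ell$ of events is a *block* of length $|w|=\ell$. The set of blocks formed from events in $F\subset E$, including the empty block, is denoted $F^*$. Let

$$f_w=f_{e_\ell}\circ\cdots\circ f_{e_1},\qquad \varphi_w(s)=\prod_{j=1}^{\ell}\varphi_{e_j}(f_{e_1\cdots e_{j-1}}(s)).\tag{1.1}$$

The block $w$ is *possible* at $s$ if $\varphi_w(s)>0$. It is *contracting* if $\mu(f_w)<1$, where $\mu$ denotes the Lipschitz constant on $S$.

Following Norman (1968), whose labels are retained, the system is a *distance diminishing model* if the $\varphi_e$ are Lipschitz functions and

H7. $\mu(f_e)\leqslant1$ *for every event* $e$,

H8. *at every state some contracting block is possible.*

Let $T_n(s)$ be the set of states that can be reached from $s$ in exactly $n$ trials. The model is *ergodic* (H9) if $d(T_n(s),T_n(s'))\to0$ for all $s$ and $s'$. It is *absorbing* (H10) if there are finitely many absorbing states and, for each $s$, one of them, $a$, satisfies $d(T_n(s),a)\to0$.

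A set is *stochastically closed* if it contains $f_e(s)$ whenever it contains $s$ and $e$ is possible at $s$. A minimal nonempty compact stochastically closed set is an *ergodic kernel*, or simply a *kernel*. Every nonempty compact stochastically closed set contains one.

The following facts are known for all distance diminishing models (Norman, 1968, Theorem 2.1; Norman, 1972, Chap. 3; see also Jamison, 1965). There are finitely many kernels, and they are disjoint. Each kernel $C$ carries a unique stationary distribution $\nu_C$, whose support is $C$. The Cesàro averages of the $n$ step distributions $K^{(n)}(s,\cdot)$ converge to a mixture

$$K^\infty(s,\cdot)=\sum_C\gamma_C(s)\,\nu_C .\tag{1.2}$$

Thus the long run probability of a block $w$ is $\sum_C\gamma_C(s)P_C(w)$, where $P_C(w)=\int\varphi_w\,d\nu_C$.

DEFINITION 1.1. *A block $w$* survives *in $C$ if $P_C(w)>0$ or, equivalently, if $w$ is possible at some point of $C$. The surviving blocks form the* language $L(C)$, *and the surviving single events form the* repertoire *of $C$.*

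A block may fail to survive merely because one of its events has died out. It may also fail although all of its events survive, as when a subject settles into strict alternation. Such a subject has acquired a sequential rule and follows it without error. The one exception in Norman's classification of four-operator models, the cyclic model, is of this kind. The question studied here is which sequential rules a distance diminishing model can acquire, and when it can acquire any.

Two further hypotheses will be used. Neither can be omitted (Subsec. 3C).

H11. *There is an open set $\Omega\supset S$ such that each $f_e$ extends to a real analytic mapping of $\Omega$ into $\Omega$ whose Jacobian does not vanish on $S$.*

H12. *For each $e$ there is a real analytic function $g_e$ on $\Omega$ that has the same zeros in $S$ as $\varphi_e$.*

Polynomial, rational, and logistic event probabilities all satisfy H12.

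DEFINITION 1.2. *A distance diminishing model is* analytic *if it satisfies* H11 *and* H12. *An analytic model is* linear *if $S$ is convex with interior points, $\Omega=R^m$, and the operators are affine.*

The operators of a linear model are therefore nonsingular. Their linear parts need not commute.

## 2. SURVEY OF RESULTS

### A. Theorems Concerning Automata

An *automaton* is a finite nonempty set $Q$ of *nodes* together with a partially defined mapping $q\mapsto q\cdot e$ of $Q$ into $Q$ for each event $e$. A block $w$ is *readable* from $q$ if these mappings can be applied in the order it prescribes, and the result is written $q\cdot w$. The *language* of the automaton consists of the blocks readable from at least one node.

The automaton is *irreducible* if every node leads to every node by a nonempty block. It is *reversible* if each mapping $q\mapsto q\cdot e$ is one-to-one.

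The probability of an event may depend on the entire past. The first theorem shows that, asymptotically, a finite memory decides which blocks can occur.

THEOREM 2.1. *For any kernel $C$ of an analytic model there are an irreducible automaton and a partition of $C$ into nonempty compact cells $C_q$, $q\in Q$, with these properties.*

(i) *If $w$ is readable from $q$, then $w$ is possible on a dense subset of $C_q$, and $f_w(C_q)\subset C_{q\cdot w}$.*

(ii) *If $w$ is not readable from $q$, then $w$ is possible nowhere in $C_q$.*

*In particular, $L(C)$ is the language of this automaton. If $\mu(f_e)<1$ for all $e$, then $L(C)$ is defined by a finite list of forbidden sub-blocks.*

For linear models the attainable languages can be identified exactly.

THEOREM 2.2. (i) *For a linear model, the automaton in Theorem* 2.1 *can be taken to be reversible.*

(ii) *Conversely, the language of any irreducible reversible automaton is the language of the only kernel of a linear model whose event probabilities are affine functions.*

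COROLLARY 2.3. *In a kernel of a linear model, if $uv^nw$ survives for every $n\geqslant1$, then $uw$ survives.*

Thus no linear model, in any dimension, can acquire the rule that forbids two consecutive occurrences of the event 1 and permits every other sequence of 0's and 1's. For if $10^n1$ survives for all $n\geqslant1$, so does $11$. Yet the apparently harder rule that 1's come in runs of even length is acquired by the model on $[0,1]$ with

$$f_0(p)=p/2,\qquad f_1(p)=1-p,\qquad \varphi_0(p)=(1-p)/2,$$

whose kernel is $\{0,1\}$.

Surviving blocks cannot be arbitrarily rare.

THEOREM 2.4. *For any linear model with polynomial event probabilities there is a constant $\beta>0$ such that, for all kernels $C$ and blocks $w$,*

$$P_C(w)=0\qquad\text{or}\qquad P_C(w)\geqslant\beta^{(|w|+1)^2}.\tag{2.1}$$

The quadratic order of the exponent cannot be improved (Subsec. 3B). The results of this subsection are proved in Sec. 5.

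### B. Theorems Concerning Gradual Learning

DEFINITION 2.1. *A distance diminishing model is* free *if $L(C)=F^*$ for every kernel $C$, where $F$ is the repertoire of $C$.*

A free model acquires no sequential rule at all.

Let $\rho\leqslant\infty$ be the largest number such that any two states less than $\rho$ apart have a contracting block that is possible at both. By H8 and compactness, $\rho>0$. Learning will be called *gradual* if

H13. $d(s,f_e(s))<\rho$ *whenever* $\varphi_e(s)>0$.

THEOREM 2.5. *In a linear model, distinct cells of the reversible automaton of a kernel are at least $\rho$ apart. Every linear model that satisfies* H13 *is free.*

Suppose, for example, that $\mu(f_e)<1$ for all $e$ and

$$\tfrac12\sum_e|\varphi_e(s)-\varphi_e(s')|\leqslant\Lambda\,d(s,s').$$

Then $\rho\geqslant1/\Lambda$, so a sequential rule requires that some single trial move the state by at least $1/\Lambda$. If a linear model has one contracting block that is possible everywhere, then $\rho=\infty$, and the model is free however large its steps may be.

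The kernels of a free model have a simple description. Let $z_w$ be the fixed point of $f_w$ for a contracting block $w$. For $F\subset E$, let $A_F$ be the closure of the set of these points with $w\in F^*$. Since $z_{w^ne}\to f_e(z_w)$,

$$f_e(A_F)\subset A_F\qquad\text{for }e\in F.\tag{2.2}$$

Call $F$ *self-sustaining* if $A_F$ is not empty and no event outside $F$ is possible anywhere in $A_F$.

THEOREM 2.6. *For any free model the following statements hold.*

(i) *The repertoires are exactly the minimal self-sustaining sets, and the kernel with repertoire $F$ is $A_F$. No contracting block survives in two different kernels.*

(ii) *$K^{(n)}$ converges to $K^\infty$ without averaging, and expectations of Lipschitz functions converge geometrically.*

(iii) *The model is ergodic if and only if there is just one minimal self-sustaining set. It is absorbing if and only if $A_F$ is a single point for each such set $F$.*

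If $\mu(f_e)<1$ for all $e$, part (i) says that different kernels have disjoint repertoires. Two subjects governed by the same gradual linear model then either approach the same stationary behavior or end up with no event in common. Theorems 2.5 and 2.6 are proved in Sec. 6.

## 3. EXAMPLES

### A. Bush–Mosteller Operators

Let $S$ be convex with interior points, and consider the operators

$$f_e(s)=(1-\Theta_e)s+\Theta_e\lambda_e,\qquad\lambda_e\in S,\tag{3.1}$$

of Bush and Mosteller (1955). Events in a fixed set $E_+$ are *effective*, with $0<\Theta_e<1$, and the others have $\Theta_e=0$. Assume that the $\varphi_e$ are Lipschitz, that H12 holds with $\Omega=R^m$, and that some effective event is possible at every state. The limit points $\lambda_e$ and the functions $\varphi_e$ are held fixed, while the vector $\Theta\in(0,1)^{E_+}$ of learning rates varies.

Let $\rho_1$ be the infimum of the distances between states that have no possible effective event in common. Then $0<\rho_1\leqslant\rho$, and $\rho_1$ does not depend on $\Theta$.

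THEOREM 3.1. (i) *A set $F$ is self-sustaining if and only if it meets $E_+$ and every event outside $F$ has probability* 0 *throughout the convex hull of $\{\lambda_e:e\in F\cap E_+\}$. This condition does not involve $\Theta$.*

(ii) *The model is free if $\Delta\max_e\Theta_e<\rho_1$.*

(iii) *The set of $\Theta$ for which the model is not free has Lebesgue measure* 0, *and it meets each ray from the origin in finitely many points.*

(iv) *If $S$ is an interval and the model is free, it is ergodic or absorbing.*

*Proof.* (i) Suppose that $F$ meets $E_+$, since otherwise $A_F$ is empty. The convex hull is compact and invariant under the operators of $F$, so it contains $A_F$. It suffices to show that the hull lies in the set $Z$ of common zeros of all analytic functions on $R^m$ that vanish on $A_F$.

By (2.2), $f_e(Z)\subset Z$ for $e\in F$. If $e\in F\cap E_+$, then $\lambda_e\in Z$. For any other $x\in Z$, the points $f_e^n(x)$ of $Z$ accumulate at $\lambda_e$ along a line, so the whole line through $x$ and $\lambda_e$ lies in $Z$. Adjoining the limit points one at a time gives the hull.

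(ii) The inequality implies H13.

(iii) Let $N$ be the largest possible number of states whose mutual distances are at least $\rho_1$. Suppose that the model is not free at $\Theta$. By Theorem 2.5, some kernel has a reversible automaton with $2\leqslant|Q|\leqslant N$.

No effective event $e$ is readable from every node. Otherwise $e$ would permute $Q$, a power of $f_e$ would map each cell into itself, and $\lambda_e$ would belong to every cell.

Choose a block $w=e_1\cdots e_\ell$, with $\ell\leqslant N^2$, that leads from some node through all nodes and back. It contains an effective event, since the other events do not change the node. By Theorem 2.1(i), the points

$$x_j=f_{e_1\cdots e_j}(z_w),\qquad 0\leqslant j<\ell,$$

include a point of every cell. By Theorem 2.1(ii), each effective event is impossible at one of them. Hence

$$\Psi_w(\Theta)=\sum_{e\in E_+}\ \prod_{j=0}^{\ell-1}g_e(x_j)^2=0.\tag{3.2}$$

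Now fix any block $w$ of length at most $N^2$ that contains an effective event. The $x_j$ are rational functions of $\Theta$ with denominator $1-\prod_j(1-\Theta_{e_j})$, so $\Psi_w$ is analytic on $(0,2)^{E_+}$. For small $\Theta$ the $x_j$ form a subset of $S$ of diameter at most $N^2\Delta\max\Theta_e$. The relatively open sets $\{\varphi_e>0\}$, $e\in E_+$, cover $S$. Thus one of them contains all the $x_j$ when $\max\Theta_e$ is small enough, and then $\Psi_w>0$.

The product of these finitely many functions $\Psi_w$ is analytic on $(0,2)^{E_+}$, is positive near the origin, and vanishes wherever the model is not free. Its zero set is therefore null. On a ray its zeros can accumulate neither at the origin nor at a point of $(0,1]^{E_+}$.

(iv) Suppose that a repertoire $F$ contains effective events with different limit points. By (i), $g_e$ vanishes on an interval, hence identically, for each $e\notin F$. Every repertoire is then contained in $F$ and, by minimality, equals $F$. If there is no such repertoire, every kernel is a point. Theorem 2.6(iii) applies in both cases. Q.E.D.

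### B. Exceptional Learning Rates

A four-operator model has $S=[0,1]$, operators of the form (3.1) with limit points 0 and 1, and event probabilities $p\pi_{1j}$ and $(1-p)\pi_{2j}$, $j=1,2$. If it is distance diminishing, one effective event is possible for all $p>0$ and another for all $p<1$ (Norman, 1968, Lemma 3.2). Thus $\rho_1\geqslant1=\Delta$. All such models with rates less than 1 are therefore free, and either ergodic or absorbing. Norman's cyclic model has rates equal to 1.

When all $\pi_{ij}$ and $\Theta_{ij}$ lie in $(0,1)$, the event with probability $p\pi_{12}$ and operator $(1-\Theta_{12})p$ survives. A run of $\ell$ such events survives too, but has probability at most $(1-\Theta_{12})^{\ell(\ell-1)/2}$. The exponent in (2.1) must therefore be quadratic.

With other probabilities, exceptions occur at rates below 1. Let

$$f_0(p)=(1-\theta)p,\qquad f_1(p)=(1-\theta)p+\theta,\tag{3.3}$$

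and let $\varphi_0(p)$ and $\varphi_1(p)$ be proportional to $(p-a)^2$ and $(p-1+a)^2$, where $0<a\leqslant1/3$. Here $\rho_1=1-2a$.

If a kernel has more than one cell, each event is unreadable from some node, so $\{a\}$ and $\{1-a\}$ are cells. A third point of the kernel would be within $\rho_1$ of $a$ or $1-a$ and would share a possible event with it. By reversibility, their images would lie in different cells less than $\rho_1$ apart, contrary to Theorem 2.5. So the kernel is $\{a,1-a\}$, which forces

$$\theta=(1-2a)/(1-a).$$

At this rate the model has a kernel of strict alternation. At every other rate it is free and ergodic, since $\{0,1\}$ is the only self-sustaining set of events. Letting $a\to0$ shows that $\rho_1$ in Theorem 3.1(ii) cannot be replaced by any larger multiple of $\rho_1$.

### C. Models That Violate H11 or H12

Singular operators permit counting. On $[0,1]^2$ let

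$$f_a(x,y)=(x/2,y/4),\qquad f_b(x,y)=(x/4,y/2),\qquad f_c(x,y)=(1,1),$$

with $\varphi_a=1/3$ and $\varphi_b=(x-y)^2/3$. There is one kernel, and $ca^ib^j$ survives if and only if $j\leqslant i$. No finite automaton has such a language.

Infinite differentiability cannot replace H12. Use the operators (3.3) with a smooth $\varphi_1<1$ that is positive exactly on $[0,c)$, where $0<c<1$. Then $\rho=\infty$, the only kernel contains 0, and both events survive. Long runs of 1's are nevertheless impossible, however small $\theta$ is.

Theorem 2.1 also fails for such models. Take $\theta=1/2$ and $c=2b-1$, where the binary expansion $0.b_1b_2\cdots$ of $b$ consists of 11 followed by any infinite succession of the groups 01 and 001. The interval $[0,b]$ is stochastically closed. The block $b_n\cdots b_1$ is possible at 0, since all the states it visits are less than $b$. Hence $\max C=b$. Moreover, $L(C)$ determines $C$ as the set of limits of $f_w(0)$ along surviving blocks of increasing length. So uncountably many languages occur, whereas there are only countably many automata.

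## 4. REMARKS ON EARLIER WORK

The closest precedent is a theorem of Cerveau, Conze, and Raugi (1996, Théorème 2.8), which continues work of Conze and Raugi (1990) and is restated by Dutkay and Jorgensen (2007, Theorem 2.17). It concerns affine contractions with one common linear part and entire weight functions. A minimal compact invariant set on which a nonzero entire function vanishes is shown to lie in an invariant finite union of parallel proper affine subspaces. The idea that analyticity confines a kernel to finitely many rigid pieces is theirs, and their theorem supplies these pieces when all operators have the same linear part.

Theorem 2.1 allows nonlinear operators, unrelated linear parts, and contraction only in the sense of H8. The pieces then need not be flat. For instance, the affine maps $(x/2,y/4)$ and $((x+1)/2,(2x+y+1)/4)$ generate an arc of $y=x^2$. Such curves are studied by Feng and Käenmäki (2018). The characterization by reversible automata, the bound (2.1), the threshold in Theorem 2.5, and the finiteness assertion in Theorem 3.1 appear to be new.

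Krieger (2006) shows that a subshift with a continuous, strictly positive $g$-function is of finite type. He also shows that, when zeros are allowed, continuous $g$-functions present such subshifts as the Dyck shift, which no finite automaton generates. Theorem 2.1 allows an event to have zeros within a cell from which it is readable. Werner (2005) partitions states according to the measure class of their futures, obtaining a graph that may be infinite. Gallesco, Gallo, and Takahashi (2025) study uniqueness of the stationary law in the presence of forbidden transitions.

In the terminology of Lind and Marcus (1995), Theorem 2.1 says that $L(C)$ defines an irreducible sofic shift. The use of follower sets as nodes and the synchronizing block in Subsec. 5C are standard devices from that theory. Reversible automata were studied by Angluin (1982) and Pin (1992), and the deletion property in Corollary 2.3 is a known property of their languages. In learning theory, Suppes (1969) showed that stimulus-response models can asymptotically realize any connected finite automaton. Theorems 2.2 and 2.5 give limits on what nonsingular linear operators can realize.

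Linearity enters Theorems 2.2(i) and 2.5 only through two facts: the operators are analytic diffeomorphisms of $R^m$, and contracting blocks are strict contractions of all of $R^m$. Those results thus hold for nonlinear operators with these properties. They are not claimed for all analytic models.

## 5. PROOFS OF THEOREMS CONCERNING AUTOMATA

### A. Two Lemmas

Fix a kernel $C$. For $s\in C$, the closure of the set of states reachable from $s$ is stochastically closed, by continuity. These states are therefore dense in $C$.

LEMMA 5.1. *There is a $\delta>0$ with the following property. Let $B$ be a nonempty subset of $C$ of diameter at most $\delta$, and let $O$ be a nonempty relatively open subset of $C$. Then there are blocks $w$, with $\mu(f_w)$ arbitrarily small, that are possible throughout $B$ and satisfy $f_w(B)\subset O$.*

*Proof.* By H8, finitely many of the relatively open sets $\{\varphi_u>0\}$, with $u$ contracting, cover $S$. Let $\delta$ be less than a Lebesgue number of this covering. One of these blocks is possible throughout $B$, and by H7 the image of $B$ again has diameter at most $\delta$. Repetition gives blocks $u_n$, possible throughout $B$, with $\mu(f_{u_n})\to0$.

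Along a subsequence, the sets $f_{u_n}(B)$ converge to a point $t\in C$. Choose $v$ possible at $t$ with $f_v(t)\in O$. Then $w=u_nv$ has the required properties for large $n$ in the subsequence. Q.E.D.

Assume now that the model is analytic. A *carrier* at $s\in C$ is a connected embedded real analytic submanifold of $\Omega$ that contains all points of $C$ sufficiently near $s$. A small open ball is one example. Let $k(s)$ be the least dimension of a carrier at $s$, and call carriers of that dimension *minimal*.

LEMMA 5.2. *The dimension $k(s)$ is constant on $C$. Furthermore:*

(a) *An analytic function on a minimal carrier at $s$ that vanishes at all points of $C$ near $s$ vanishes identically.*

(b) *All minimal carriers at $s$ have the same germ $M_s$ at $s$.*

(c) *If $e$ is possible at $s$, then $f_e$ maps $M_s$ onto $M_{f_e(s)}$.*

*Proof.* A carrier at $s$ is also a carrier at nearby points of $C$, so $k$ is upper semicontinuous.

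Suppose that $e$ is possible at $s$. By H11, $f_e$ is an analytic diffeomorphism near $s$, and it sends points of $C$ near $s$ into $C$. The local inverse image of a carrier at $f_e(s)$ is thus a carrier at $s$, and $k(s)\leqslant k(f_e(s))$. It follows that the set where $k$ attains its maximum is compact and stochastically closed. This set must be $C$. Write $k$ for the constant value.

To prove (a), let $h$ be the function. The case $k=0$ is trivial. Otherwise choose an open neighborhood $G$ of $s$ such that $C\cap G$ lies in one chart of the carrier and $h=0$ on $C\cap G$. Suppose that some partial derivative of $h$ in this chart is nonzero at some $t\in C\cap G$, and take such a derivative of least order. It is a first derivative of a function $h_1$ that vanishes on $C\cap G$. By the implicit function theorem, the zeros of $h_1$ near $t$ form a carrier at $t$ of dimension $k-1$. This is impossible. All derivatives of $h$ therefore vanish at $s$, and $h\equiv0$ because the carrier is connected.

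For (b), apply (a) to the local defining equations of one minimal carrier, restricted to a small connected neighborhood of $s$ in another. This gives inclusion of the germs in both directions.

For (c), the local inverse image of a minimal carrier at $f_e(s)$ is a carrier at $s$ of dimension $k$, so (b) applies. Q.E.D.

### B. Proof of Theorem 2.1

Define $g_w$ as in (1.1), with $g_e$ in place of $\varphi_e$. This function is analytic on $\Omega$, and $w$ is possible at $s\in S$ if and only if $g_w(s)\neq0$. For $s\in C$ put

$$q(s)=\{w:\ g_w\text{ does not vanish identically on }M_s\}.\tag{5.1}$$

By Lemma 5.2(a), $w\in q(s)$ if and only if every neighborhood of $s$ contains a point of $C$ at which $w$ is possible. In particular, $q(s)$ contains the initial segments of its members.

A minimal carrier $M$ at $s$ is a minimal carrier at every $t\in C$ near $s$. For all such $t$, the identity theorem shows that $w\in q(t)$ if and only if $g_w\not\equiv0$ on $M$. Thus $q(\cdot)$ is locally constant. Since $C$ is compact, the set $Q$ of its values is finite, and its level sets $C_q$ are compact and relatively open.

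If $e$ is possible at $s$, then Lemma 5.2(c) and the identity $g_{ew}=g_e\cdot(g_w\circ f_e)$ give

$$q(f_e(s))=\{w:ew\in q(s)\}.\tag{5.2}$$

For $e\in q$, define $q\cdot e=\{w:ew\in q\}$. Such an event is possible somewhere in $C_q$, so $q\cdot e\in Q$ by (5.2). By induction on length, the blocks readable from $q$ are exactly the members of $q$. This proves (ii) and the density assertion in (i).

Formula (5.2) shows that $f_w(s)\in C_{q\cdot w}$ when $w$ is possible at $s\in C_q$. Density and compactness extend this to all of $C_q$. The automaton is irreducible because the states reachable from any successor of any point of $C$ meet every cell.

Choose $\eta>0$ so that points of $C$ less than $\eta$ apart lie in the same cell. If all $\mu(f_e)<1$, there is an $n$ such that $\mu(f_v)\Delta<\eta$ whenever $|v|=n$. For such a block, $q\cdot v$ is the same for all $q$ from which it is readable. Hence $uv,vw\in L(C)$ implies $uvw\in L(C)$. A block therefore survives if all of its sub-blocks of length at most $n+1$ survive. Q.E.D.

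### C. Proofs of Theorem 2.2 and Corollary 2.3

A *sheet* is a connected embedded analytic submanifold that is closed in $R^m$.

LEMMA 5.3. *In a linear model, each $M_s$ is the germ of a unique sheet $V(s)$. Moreover, $V(s)=V(s')$ if and only if $q(s)=q(s')$.*

*Proof.* First observe that, if a sheet $V$ contains a nonempty relatively open part of a connected analytic submanifold $M$, then $M\subset V$. Indeed, the interior of $M\cap V$ relative to $M$ is also closed in $M$, by the identity theorem applied to local equations of $V$. This gives uniqueness.

For existence, let $M$ be a minimal carrier at $s$. Take a closed ball $B$ of $C$ about $s$, of diameter at most $\delta$, such that $M$ is a carrier at each of its points. Lemma 5.1 gives a contracting block $w$, possible throughout $B$, with $f_w(B)\subset B$. Write $f=f_w$, and let $z\in B$ be its fixed point. Since $S$ has interior points, $f$ is a strictly contracting affine bijection of $R^m$. By Lemma 5.2(c), it preserves the germ of $M$ at $z$.

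The usual construction of a global invariant manifold now applies. Choose an open ball $G$ about $z$ so small that $M_0=M\cap G$ is closed in $G$ and $f^{-1}(M)\cap G=M_0$. Since $f(G)\subset G$, a point $x\in G$ belongs to $M_0$ if and only if $f(x)$ does. Hence

$$V=\bigcup_{n\geqslant0}f^{-n}(M_0)$$

satisfies $V\cap f^{-n}(G)=f^{-n}(M_0)$ for every $n$. The open sets $f^{-n}(G)$ exhaust $R^m$, so $V$ is a closed analytic submanifold of dimension $k$.

The mapping $f$ permutes the components of $V$ and fixes the one containing $z$. Its iterates carry every point of $V$ into that component, so $V$ is connected. The first observation gives $M\subset V$. As their dimensions agree, $V=V(t)$ for every $t\in B$.

Thus $V(\cdot)$ exists and is locally constant. By uniqueness,

$$V(f_w(t))=f_w(V(t))\tag{5.3}$$

whenever a block $w$ is possible at $t\in C$.

The sheet determines the node, because $w\in q(s)$ if and only if $g_w\not\equiv0$ on $V(s)$. Conversely, suppose $q(s)=q(s')$. By compactness, sufficiently close points of $C$ have the same sheet. Choose $w$ possible at $s$ with $\mu(f_w)$ so small that this applies to any two points of $C\cap f_w(S)$. Since $w\in q(s')$, it is possible at a point $t\in C$ with $V(t)=V(s')$. By (5.3),

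$$f_w(V(s))=V(f_w(s))=V(f_w(t))=f_w(V(s')).$$

As $f_w$ is one-to-one, $V(s)=V(s')$. Q.E.D.

*Proof of Theorem* 2.2(i). By Lemma 5.3, distinct nodes $q$ have distinct sheets $V_q$. By (5.3),

$$V_{q\cdot e}=f_e(V_q)\tag{5.4}$$

for readable $e$. Hence $q\cdot e=q'\cdot e$ implies $V_q=V_{q'}$ and $q=q'$. Q.E.D.

*Proof of Theorem* 2.2(ii). Call two nodes equivalent if the same blocks are readable from them. An event readable from an equivalence class maps it one-to-one into a class. By irreducibility all classes have the same size, so these mappings are onto. Reversibility then prevents an event from sending two classes to the same class. The quotient automaton is thus reversible and has the same language, and it may be assumed that distinct nodes are inequivalent.

Events that are nowhere readable are given probability 0 and the identity operator. If there is only one node, take $S=[0,1]$, and give the other events constant positive probabilities and the operator $p/2$.

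Otherwise let $S$ be the simplex of probability vectors $x$ on $Q$, regarded as a subset of its affine hull with Euclidean distance. Let $D_e$ be the set of nodes from which $e$ is readable, and let $n_q$ be the number of events readable from $q$. Extend $q\mapsto q\cdot e$ to a permutation of $Q$, with permutation matrix $\Pi_e$. Let $J_e$ be the linear mapping that removes the mass outside $D_e$ and divides it equally among the nodes of $D_e$. Put

$$f_e=\tfrac12\Pi_e(I+J_e),\qquad\varphi_e(x)=\sum_{q\in D_e}x_q/n_q .\tag{5.5}$$

On vectors with coordinate sum 0, $J_e$ is the orthogonal projection onto those supported in $D_e$. So $f_e$ is nonsingular and satisfies H7. It preserves the length of such a vector only if the vector is supported in $D_e$, in which case it acts as $\Pi_e$. Consequently $f_w$ preserves the length only if the vector is supported on nodes from which $w$ is readable. Any block readable from exactly one node is therefore contracting.

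Such a block exists. Choose $u$ readable from the smallest possible positive number of nodes. If $q\neq q'$ were two of them, $q\cdot u$ and $q'\cdot u$ would be distinct, hence inequivalent. Some extension of $u$ would then be readable from just one of $q$ and $q'$, contrary to the choice of $u$.

For each $q$, choose a block $w$ that contains $u$ and has $q\cdot w=q$. It is contracting and fixes the vertex $q$. If $x_q>0$, every block readable from $q$ is possible at $x$, because $(f_e(x))_{q\cdot e}\geqslant x_q$ for $q\in D_e$. This verifies H8. Applied to $w^n$, it also shows that every kernel contains a vertex. On the vertices, the possible transitions of (5.5) are those of the automaton. The vertices therefore form the only kernel, and it has the required language. Q.E.D.

*Proof of Corollary* 2.3. Let $n=|Q|!$, let $uv^nw$ be readable from $q$, and put $r=q\cdot u$. Two of the nodes $r\cdot v^j$, $0\leqslant j\leqslant|Q|$, coincide. By reversibility, $r\cdot v^j=r$ for some $1\leqslant j\leqslant|Q|$. Hence $r\cdot v^n=r$, and $uw$ is readable from $q$. Q.E.D.

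### D. Proof of Theorem 2.4

It suffices to treat one kernel. Let $H_q$ be the finite dimensional space of restrictions to $V_q$ of polynomials whose degree is at most the largest degree of the $\varphi_e$. By Lemma 5.2(a), no nonzero member of $H_q$ vanishes on a nonempty relatively open subset of $C_q$. Give $H_q$ the norm $\|h\|=\max_{C_q}|h|$. By (5.4), composition with $f_e$ is an isomorphism of $H_{q\cdot e}$ onto $H_q$.

In each cell $C_q$ fix a closed ball $B_q$ of $C$, of positive radius and of diameter at most $\delta$. If $\|h\|=1$, Lemma 5.1 gives a block $v$, possible throughout $B_q$, that maps $B_q$ into a part of $B_q$ where $h$ is bounded away from 0. The same block serves for all functions near $h$. Since the unit sphere of $H_q$ is compact, a finite set $W_q$ of such blocks serves for all $h$. Each satisfies $q\cdot v=q$.

There is consequently a $\beta\in(0,1)$ such that the following hold for every node $q$.

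(a) If $e$ is readable from $q$, then $\|\varphi_e\|\geqslant\beta$ in $H_q$, and $\|h\circ f_e\|\geqslant\beta\|h\|$ for $h\in H_{q\cdot e}$.

(b) If $v\in W_q$, then $\varphi_v\geqslant\beta$ on $B_q$, and $\|h\circ f_v\|\geqslant\beta\|h\|$ for $h\in H_q$.

(c) For each $h\in H_q$ there is a $v\in W_q$ such that $|h\circ f_v|\geqslant\beta\|h\|$ throughout $B_q$.

(d) $\nu_C(B_q)\geqslant\beta$.

Let $w=e_1\cdots e_\ell$ be readable from $q$, and put $h_j=\varphi_{e_j}\circ f_{e_1\cdots e_{j-1}}\in H_q$. By (a), $\|h_j\|\geqslant\beta^j$. Choose $v_1,\dots,v_\ell\in W_q$ successively, taking $v_j$ to be the block given by (c) for the function $h_j\circ f_{v_{j-1}\cdots v_1}$. By (b), this function has norm at least $\beta^{2j-1}$.

Let $u=v_\ell\cdots v_1$. Every $f_{v_j}$ maps $B_q$ into itself, so $h_j(f_u(t))\geqslant\beta^{2j}$ for all $t\in B_q$ and all $j$. Also $\varphi_u\geqslant\beta^\ell$ on $B_q$. Stationarity and (d) give

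$$P_C(w)\geqslant P_C(uw)\geqslant\beta\cdot\beta^{\ell}\prod_{j=1}^{\ell}\beta^{2j}=\beta^{(\ell+1)^2}.$$

Q.E.D.

## 6. PROOFS OF THEOREMS CONCERNING GRADUAL LEARNING

### A. Proof of Theorem 2.5

Let $s,s'\in C$ with $d(s,s')<\rho$. The pairs of states at distance at most $d(s,s')$ form a compact set. Hence there is a finite collection of contracting blocks such that, for each of these pairs, one of the blocks is possible at both states. By H7, applying it produces another such pair.

Repetition gives a block $w$, possible at both $s$ and $s'$, for which $f_w(s)$ and $f_w(s')$ are close enough to lie in the same cell. Thus $q(s)\cdot w=q(s')\cdot w$, and reversibility yields $q(s)=q(s')$. This is the first assertion.

Under H13 it follows that no possible event changes the cell. By irreducibility there is only one node, so every block of surviving events survives. Q.E.D.

### B. Proof of Theorem 2.6

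(i) Let $C$ have repertoire $F$. By H8, $F^*$ contains contracting blocks. For any such block $w$, each $w^n$ is possible somewhere in $C$, so

$$d(z_w,C)\leqslant\mu(f_w)^n\Delta\to0 .$$

Thus $A_F$ is a nonempty compact subset of $C$. Only events of $F$ are possible on it, so it is stochastically closed by (2.2). Therefore $A_F=C$, and $F$ is self-sustaining.

A contracting block surviving in two kernels would have its fixed point in both. This is impossible, and it follows that no repertoire contains the repertoire of another kernel. If $F'$ is any self-sustaining set, $A_{F'}$ is stochastically closed and contains a kernel whose repertoire lies in $F'$. These two facts identify the repertoires with the minimal self-sustaining sets.

(ii) Let $U\psi=\sum_e\varphi_e\cdot(\psi\circ f_e)$. Norman (1968, first paragraph of Subsec. 5C) obtains both conclusions for any distance diminishing model in which 1 is the only eigenvalue of modulus 1 of $U$ on the Lipschitz functions. Suppose, then, that $U\psi=\zeta\psi$, with $|\zeta|=1$ and $\psi$ continuous and not identically 0.

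Where $|\psi|$ is maximal, $\psi(f_e(s))=\zeta\psi(s)$ for every possible $e$. The set of such points is therefore stochastically closed and contains a kernel $C$. Let $F$ be its repertoire, let $e\in F$, and let $u=w^n$ for a contracting $w\in F^*$. The block $uueu$ is possible at some $s\in C$. The states

$$s_1=f_u(s),\qquad s_2=f_{uu}(s),\qquad s_3=f_{uueu}(s)$$

lie in $f_u(S)$, whose diameter tends to 0 as $n\to\infty$. Hence both

$$\psi(s_2)/\psi(s_1)=\zeta^{|u|}\qquad\text{and}\qquad\psi(s_3)/\psi(s_2)=\zeta^{|u|+1}$$

tend to 1, and $\zeta=1$.

(iii) By (ii) and (1.2), if $\gamma_C(s)>0$ then $d(T_n(s),t)\to0$ for every $t\in C$. So the model is ergodic if it has one kernel, and absorbing if all its kernels are points. Conversely, states in different kernels violate H9, while under H10 every kernel contains an absorbing state and hence is a point. Part (i) completes the proof. Q.E.D.
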